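\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=1in,bottom=1.2in,left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\ws}{\mathcal{W}_2}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\de}{\Delta}

\title{Linear-Convex Mean Field Games with Major and Minor Agents: a Short Proof of Solvability under Monotonicity and Weak Coupling}
\author{Claude}
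\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Tang proved that the limiting problem of a mean field game with one major and $N$ minor agents has a unique solution, as do the associated forward-backward stochastic differential equations (FBSDEs). They assume dynamics affine in the state and control, convex costs that have Lipschitz gradients and are strongly convex in the control, and weakly monotone minor costs. The major--minor coupling and the mean field term in the minor dynamics must be small. We prove their theorem, under the same assumptions, by showing that one gradient step on the pair of controls is a contraction. No continuation argument or stability estimate for backward equations is needed. Suppose also that the coefficients depend on the distribution in scalar form, and that the minor costs are locally Lipschitz in the major state with a linearly growing constant. Then the same first-order conditions give, for large $N$, an $\mathcal{O}(N^{-1})$-Nash equilibrium in decentralized open-loop controls, improving the rate $\mathcal{O}(N^{-1/2})$.

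\medskip
\noindent{\bf Mathematics Subject Classification } 49N80, 93E20, 60H10, 47H05
\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space carrying real Brownian motions $W^0,W^1,\dots$ and square integrable random variables $\xi^0,\xi^1,\dots$. All of these are independent, and $\xi^1,\xi^2,\dots$ have a common law. Put $Z^0_t=(t,W^0_t)$ and $Z^i_t=(t,W^i_t,W^0_t)$ for $i\ge1$, and collect the drift and diffusion coefficients into vectors $B^0=(b^0,\sigma^0)$ and $B=(b,\sigma,\tilde\sigma)$. A major agent, labelled $0$, and $N$ minor agents have the states
\begin{equation}\label{game}
\begin{aligned}
dX^0_t&=B^0(t,X^0_t,u^0_t,m^N_t)\cdot dZ^0_t, & X^0_0&=\xi^0,\\
dX^i_t&=B(t,X^i_t,u^i_t,m^N_t)\cdot dZ^i_t, & X^i_0&=\xi^i,\qquad 1\le i\le N,
\end{aligned}
\end{equation}
where $m^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}$. Agent $i$ chooses a square integrable control $u^i$, progressively measurable for the augmented filtration $\f^i$ of $(\xi^0,W^0,\xi^i,W^i)$. With $u^{-i}$ standing for the controls of the others, the costs are
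\begin{align*}
J_0(u^0|u^{-0})&=\e\Big[\int_0^Tf^0(t,X^0_t,u^0_t,m^N_t)\,dt+g^0(X^0_T,m^N_T)\Big],\\
J_i(u^i|u^{-i})&=\e\Big[\int_0^Tf(t,X^i_t,u^i_t,m^N_t,X^0_t)\,dt+g(X^i_T,m^N_T,X^0_T)\Big].
\end{align*}

Mean field games (MFGs) with a major agent go back to the linear-quadratic model of M.~Huang \cite{MH}. Nonlinear models were developed by Nourian and Caines \cite{NC} and by Carmona and Zhu \cite{CZ}. For the game above, Z.~Huang and Tang \cite{HT} addressed two questions: (I) whether the limiting problem is uniquely solvable, and (II) how close its solution comes to an equilibrium of the finite game. We give short proofs for both.

The answer to (I) is \cite[Theorem 2.2]{HT}, restated as Theorem~\ref{main1} below. It concerns linear-convex data under two smallness conditions and the weak monotonicity condition of Ahuja \cite{SA}. The proof in \cite{HT} solves each agent's problem by the maximum principle and the theorem of Peng and Wu \cite{PW}. It then embeds the equilibrium FBSDEs in a family with nine additional inputs, proves a uniform stability estimate for all seven unknowns, and applies the continuation method of Hu and Peng \cite{HP}. Later results of Bensoussan, Huang, Tang and Yam \cite{BHTY}, without a major agent, also rest on continuation.

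Here the only unknowns are the two controls. An equilibrium is a zero of the map $\bA$ that lists the gradient of each agent's cost in that agent's own control. We weight the major agent by the ratio of the two coupling constants. The map $\bA$ is then strongly monotone under the smallness conditions of \cite{HT}, so $I-\rho\bA$ is a contraction for small $\rho>0$. Every estimate concerns a forward equation. Linear backward equations appear only to rewrite $\bA=0$ as a system of FBSDEs.

The ingredients have precedents. The contraction is Zarantonello's \cite{Za}, and weighting the players' gradients is Rosen's idea \cite{Ro}. Writing a gradient through the adjoint of the control-to-state map is classical in linear-quadratic control \cite[Chapter 6]{YZ}. The closest work in method is that of Meynard. For a single population, \cite[Lemma 2.8]{M1} shows that the gradient map on controls is Lipschitz and strongly monotone. There the map is defined and estimated through a backward equation and is used for a numerical scheme, while existence \cite[Theorem 2.7]{M1} is derived from the coupled FBSDEs. In \cite{M2} he treats a closed-loop game with a major player by decoupling fields, assuming joint monotonicity and a sufficiently strong common noise, and extends the scheme to it. The volatilities in these two models are constant, so they do not cover Theorem~\ref{main1}. What we add is the short derivation of joint monotonicity from the hypotheses of \cite{HT}, which allow controlled and distribution dependent volatilities.

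For (II), \cite[Theorem 2.3]{HT} gives the rate $\mathcal O(N^{-1/2})$ for interactions of scalar form. Its proof compares costs and uses a perturbation result for a further family of FBSDEs. It also uses a local Lipschitz bound on $f$ and $g$ in the major state, which is not among the stated hypotheses. We list that bound as (H6), since the statement fails if it is simply omitted (Remark~\ref{rem:needed}). Comparing gradients instead of costs removes the perturbation step and gives the rate $\mathcal O(N^{-1})$ for large $N$ (Theorem~\ref{main2}). For linear-quadratic games without a major agent, this rate was obtained by M.~Huang and Yang \cite{HY}.

Section~\ref{sec2} contains the precise statements. Question (I) is treated in Section~\ref{sec3} and question (II) in Section~\ref{sec4}.

\subsection{Notations}
Agent $1$ serves as the representative minor agent, and we write $(\xi,W,Z,\f)$ for $(\xi^1,W^1,Z^1,\f^1)$. For a filtration $\mathscr G$, let $\lr^2_{\mathscr G}$ be the Hilbert space of progressively measurable processes with $\e\int_0^T|u_t|^2dt<\infty$. Let $\sr^2_{\mathscr G}$ be the space of continuous adapted processes with $\e\sup_t|X_t|^2<\infty$. The set $\pr_2(\br)$ of probability measures with $|m|_2^2:=\int y^2m(dy)<\infty$ carries the Wasserstein distance $\ws$.

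For $X\in\sr^2_\f$, the conditional law $m_t=\lr(X_t|\f^0_t)$ equals $\lr(X_t|\f^0_T)$, because the increments of $W^0$ after $t$ are independent of $\f_t$. We use the continuous version of $m$ given by the conditional law of the whole path. If $m'$ corresponds to $X'$, the conditional law of $(X_t,X'_t)$ couples $m_t$ and $m'_t$, so
\begin{equation}\label{wass}
\e\,\ws(m_t,m'_t)^2\le\e|X_t-X'_t|^2 .
\end{equation}
We write $\theta=(x,u)$ for a state and control pair, and $D$ for the gradient in $\theta$.

\section{Problems, assumptions and main results}\label{sec2}

\begin{definition}
Controls $u^i\in\lr^2_{\f^i}$, $0\le i\le N$, form an $\epsilon$-Nash equilibrium if $J_i(u^i+v|u^{-i})\ge J_i(u^i|u^{-i})-\epsilon$ for every $i$ and every $v\in\lr^2_{\f^i}$.
\end{definition}

\begin{problem}\label{finite}
Construct an $\epsilon$-Nash equilibrium of the $(N+1)$-agent game, with $\epsilon\to0$ as $N\to\infty$.
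\end{problem}

Let $m$ be an $\f^0$-progressively measurable flow of measures with $\e\sup_t|m_t|_2^2<\infty$. Denote by $J_0(u^0|m)$ and $J(u|u^0,m)$ the costs of agents $0$ and $1$ when $m$ replaces $m^N$ in their dynamics and costs.

\begin{problem}\label{limit}
Find $(\hat u^0,\hat u)\in\mathcal H:=\lr^2_{\f^0}\times\lr^2_\f$ for which there is such a flow $m$ with the following properties: $\hat u^0$ minimizes $J_0(\cdot|m)$, $\hat u$ minimizes $J(\cdot|\hat u^0,m)$, and the minor state $X$ under $\hat u$ satisfies $\lr(X_t|\f^0_t)=m_t$ for all $t$.
\end{problem}

Assumptions (H1)--(H5) are those of \cite{HT}. The constants satisfy $L\ge1$, $0\le L_m,l_m,l_{x^0}\le L$ and $C_{f^0},C_f\ge L^{-1}$. All coefficients are Borel, all bounds are uniform in the remaining variables, and the growth conditions have constant $L$.

\medskip
\textbf{(H1)} The dynamics have the form
\[
B=B_0(t,m)+B_1(t)x+B_2(t)u,\qquad B^0=B^0_0(t,m)+B^0_1(t)x^0+B^0_2(t)u^0.
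\]
The entries of $B_1,B_2,B^0_1,B^0_2$ are bounded by $L$. Those of $B_0$ and $B^0_0$ have linear growth and are Lipschitz in $m$, with constants $L_m$ and $l_m$ respectively.

\textbf{(H2)} The minor running cost splits as $f=f^1(t,x,u,x^0)+f^2(t,x,m,x^0)$. At $\theta=0$, the costs $f^0,g^0,f,g$ grow at most quadratically in the other variables. The gradients $Df^0,Dg^0,Df^1,Df^2,Dg$ exist, have linear growth and are $L$-Lipschitz in $\theta$. The first two are $l_m$-Lipschitz in $m$. The last three are $L$-Lipschitz in $m$ and $l_{x^0}$-Lipschitz in $x^0$.

\textbf{(H3)} The functions $g^0,f^2,g$ are convex in the agent's own state. With the other arguments fixed,
\[
f^1(\theta')-f^1(\theta)-Df^1(\theta)\cdot(\theta'-\theta)\ge C_f|u'-u|^2,
\]
and $f^0$ satisfies this inequality with $C_{f^0}$ in place of $C_f$.

\textbf{(H4)} For $\phi=f^2(t,\cdot)$ and $\phi=g$, all $x^0\in\br$, and every coupling $\gamma$ of $m,m'\in\pr_2(\br)$,
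\[
\int_{\br^2}\big(\phi_x(x',m',x^0)-\phi_x(x,m,x^0)\big)(x'-x)\,\gamma(dx,dx')\ge0 .
\]

For $P^0=(p^0,q^0)$ and $P=(p,q,\tilde q)$, the Hamiltonians are
\[
H^0(t,x^0,P^0,u^0,m)=B^0\cdot P^0+f^0,\qquad H(t,x,P,u,m,x^0)=B\cdot P+f .
\]
They are strongly convex in the control. Denote their minimizers by $\alpha^0(t,x^0,P^0,m)$ and $\alpha(t,x,P,x^0)$; the latter does not involve $m$, by (H1) and (H2). The FBSDEs of the game consist of the state equations
\begin{equation}\label{state}
\left\{\begin{aligned}
dX^0_t&=B^0(t,X^0_t,u^0_t,m_t)\cdot dZ^0_t, & X^0_0&=\xi^0,\\
dX_t&=B(t,X_t,u_t,m_t)\cdot dZ_t, & X_0&=\xi,\qquad m_t=\lr(X_t|\f^0_t),
\end{aligned}\right.
\end{equation}
the adjoint equations
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp^0_t&=-H^0_{x^0}(t,X^0_t,P^0_t,u^0_t,m_t)\,dt+q^0_t\,dW^0_t, & p^0_T&=g^0_{x^0}(X^0_T,m_T),\\
dp_t&=-H_x(t,X_t,P_t,u_t,m_t,X^0_t)\,dt+q_t\,dW_t+\tilde q_t\,dW^0_t, & p_T&=g_x(X_T,m_T,X^0_T),
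\end{aligned}\right.
\end{equation}
and the relations
\begin{equation}\label{feedback}
u^0_t=\alpha^0(t,X^0_t,P^0_t,m_t),\qquad u_t=\alpha(t,X_t,P_t,X^0_t),\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}

\begin{theorem}[Huang and Tang]\label{main1}
There is $\delta>0$, depending only on $(L,T)$, with the following property. If (H1)--(H4) hold and
\begin{equation}\label{small}
\max\{L_mC_f^{-1},\ l_{x^0}l_m\}\le\delta,
\end{equation}
then FBSDEs \eqref{state}--\eqref{feedback} have exactly one solution
\[
(X^0,p^0,q^0,X,p,q,\tilde q)\in(\sr^2_{\f^0})^2\times\lr^2_{\f^0}\times(\sr^2_\f)^2\times(\lr^2_\f)^2,
\]
and the controls \eqref{feedback} are the only solution of Problem~\ref{limit}.
\end{theorem}

Two more assumptions enter for Problem~\ref{finite} only.

\medskip
\textbf{(H5)} Each entry $\phi$ of $B^0_0,B_0,f^0,g^0,f,g$ is of scalar form: $\phi(\cdot,m)=\int\phi(\cdot,\delta_y)\,m(dy)$, and $\phi(\cdot,\delta_y)$ is $L$-Lipschitz in $y$.

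\textbf{(H6)} There is a constant $L'$ such that, for $\phi=f(t,\cdot)$ and $\phi=g$,
\[
|\phi(\theta,m,z')-\phi(\theta,m,z)|\le L'\big(1+|\theta|+|m|_2+|z|+|z'|\big)|z'-z| .
\]

A bound of type (H6) is used in Case 2 of the proof of \cite[Theorem 4.3]{HT}. Given a solution $(\hat u^0,\hat u)$ of Problem~\ref{limit}, write $\hat u=\Phi(\xi^0,W^0,\xi,W)$ with $\Phi$ Borel and non-anticipative. Set
\begin{equation}\label{copies}
\bar u^0=\hat u^0,\qquad \bar u^i=\Phi(\xi^0,W^0,\xi^i,W^i),\quad 1\le i\le N.
\end{equation}

\begin{theorem}\label{main2}
Assume (H1)--(H3), (H5) and (H6), and let $(\hat u^0,\hat u)$ solve Problem~\ref{limit}. There is a constant $C$ such that the controls \eqref{copies} form a $C/N$-Nash equilibrium for every $N\ge C$. It depends only on $(L,L',T)$ and on bounds for the $L^2$ norms of $\xi^0,\xi,\hat u^0,\hat u$. If (H4) and \eqref{small} also hold, the dependence on $\hat u^0,\hat u$ can be dropped.
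\end{theorem}

\section{Solvability of Problem~\ref{limit}}\label{sec3}

This section proves Theorem~\ref{main1}. Assumptions (H1)--(H3) are in force, and $C$ denotes constants that depend only on $(L,T)$.

\subsection{First-order conditions}

To handle running and terminal costs together, give $[0,T]$ the measure $\mu=dt+\delta_T$. At the single time $t=T$, set every control to $0$ and redefine $(f^0,f^1,f^2)$ as $(g^0,0,g)$. The costs become $\e\int f^0d\mu$ and $\e\int f\,d\mu$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu\otimes\mathbb P)$, for scalar or vector processes. On controls they are the usual ones. We often omit the argument $t$.

Our basic estimate concerns the linear equation
\begin{equation}\label{lin}
dY_t=(B_1(t)Y_t+h_t)\cdot dZ_t,\qquad Y_0=0,
\end{equation}
where $h$ is square integrable and progressively measurable for the filtration of all the data. The inequalities of Doob and Gronwall give
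\begin{equation}\label{linest}
\e\sup_{s\le t}|Y_s|^2\le C\,\e\int_0^t|h_s|^2ds,\qquad\text{hence}\qquad\|Y\|\le C\|h\| .
\end{equation}
The same holds with $(B^0_1,Z^0)$ or $(B_1,Z^i)$ in place of $(B_1,Z)$.

For $v\in\lr^2_\f$ put $\Lambda v=(Y,v)$, where $Y$ solves \eqref{lin} with $h=B_2v$. When the flow $m$ is held fixed, adding $v$ to the control adds exactly $\Lambda v$ to the pair $(X,u)$. Define $\Lambda_0$ on $\lr^2_{\f^0}$ in the same way from $(B^0_1,B^0_2,Z^0)$. By \eqref{linest}, these linear maps into $L^2(\mu\otimes\mathbb P;\br^2)$ have norm at most $C$, and so do their adjoints $\Lambda^*$ and $\Lambda_0^*$.

For a given $\bu=(u^0,u)\in\mathcal H$, the forward system \eqref{state} has Lipschitz coefficients. By \eqref{wass} and \eqref{linest}, Picard iteration gives a unique solution $X\in\sr^2_\f$, and then $X^0\in\sr^2_{\f^0}$. Write $\theta^0=(X^0,u^0)$ and $\theta=(X,u)$, and define $\bA=(A^0,A):\mathcal H\to\mathcal H$ by
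\[
A^0(\bu)=\Lambda_0^*\,Df^0(\theta^0,m),\qquad A(\bu)=\Lambda^*Df(\theta,m,X^0).
\]

\begin{lemma}\label{lem:foc}
Under (H1)--(H3), $\bu\in\mathcal H$ solves Problem~\ref{limit} if and only if $\bA(\bu)=0$.
\end{lemma}

\begin{proof}
The last condition of Problem~\ref{limit} says that $m$ is the flow in \eqref{state}. Fix this flow. Since $f$ is convex in $\theta$ with Lipschitz gradient,
\[
0\le J(u+v|u^0,m)-J(u|u^0,m)-\langle A(\bu),v\rangle\le C\|v\|^2,\qquad v\in\lr^2_\f .
\]
If $A(\bu)=0$, then $u$ is a minimizer. Otherwise $v=-\epsilon A(\bu)$ lowers the cost for small $\epsilon>0$. The same reasoning applies to $J_0(\cdot|m)$ and $A^0$.
\end{proof}

\begin{lemma}\label{lem:fbsde}
Under (H1)--(H3), formula \eqref{feedback} is a bijection from the solutions of FBSDEs \eqref{state}--\eqref{feedback}, in the space of Theorem~\ref{main1}, onto the zeros of $\bA$.
\end{lemma}

\begin{proof}
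Fix $\bu\in\mathcal H$ and solve \eqref{state}. Each equation in \eqref{adjoint} is then a linear backward equation with bounded coefficients, whose terminal value and free term are square integrable. Such an equation has a unique solution with $p$ in $\sr^2$ and martingale integrands in $\lr^2$ \cite{PP}. (The independent initial variables in the filtrations do not affect martingale representation.) For $\Lambda v=(Y,v)$, It\^o's formula and $H_x=B_1\cdot P+f_x$ give
\[
\e[g_xY_T]=\e[p_TY_T]=\e\int_0^T\big((B_2\cdot P_t)v_t-f_xY_t\big)dt .
\]
Therefore
\[
\langle A(\bu),v\rangle=\e[g_xY_T]+\e\int_0^T(f_xY_t+f_uv_t)\,dt=\e\int_0^TH_uv_t\,dt .
\]
Thus $A(\bu)=H_u$, and likewise $A^0(\bu)=H^0_{u^0}$. By convexity of the Hamiltonians, $\bA(\bu)=0$ exactly when $\bu$ and its state and adjoint processes satisfy \eqref{feedback}.

Conversely, take a solution of the FBSDEs. Its controls \eqref{feedback} belong to $\mathcal H$. Indeed, $\alpha$ is Borel because $\{\alpha\le c\}=\{H_u|_{u=c}\ge0\}$, and it has linear growth because $2C_f|\alpha|\le\big|H_u|_{u=0}\big|$; the same goes for $\alpha^0$. By uniqueness in \eqref{state} and \eqref{adjoint}, the solution consists of the state and adjoint processes of these controls. So the controls determine the solution and form a zero of $\bA$.
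\end{proof}

\subsection{Solvability of the equation $\bA(\bu)=0$}

For $\bu,\bu'\in\mathcal H$, primes mark the processes attached to $\bu'$, and $\de$ denotes a primed quantity minus the unprimed one. Put $\bv=(v^0,v)=\bu'-\bu$. The theorem rests on the following estimate, whose proof we postpone briefly.

\begin{lemma}\label{lem:key}
Under (H1)--(H4), the map $\bA$ is Lipschitz, and there is $K\ge1$ depending only on $(L,T)$ such that
\begin{align}
\langle\de A^0,v^0\rangle&\ge 2C_{f^0}\|v^0\|^2-Kl_m\|v^0\|\|v\|,\label{mon0}\\
\langle\de A,v\rangle&\ge(2C_f-KL_m-Kl_{x^0}l_m)\|v\|^2-Kl_{x^0}\|v^0\|\|v\|.\label{mon1}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:zero}
Assume (H1)--(H4) and \eqref{small} with $\delta=(3KL)^{-2}$. Then $\bA$ has exactly one zero.
\end{theorem}

\begin{proof}
If $l_m$ or $l_{x^0}$ is zero, replace it by $\delta/L$; the hypotheses still hold. Put $\lambda=l_{x^0}/l_m$ and give $\mathcal H$ the equivalent inner product
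\[
\langle\bu,\bv\rangle_\lambda=\lambda\langle u^0,v^0\rangle+\langle u,v\rangle .
\]
Add $\lambda$ times \eqref{mon0} to \eqref{mon1}. The two mixed terms become equal, and together they have size
\[
2Kl_{x^0}\|v^0\|\|v\|=2K\sqrt{l_{x^0}l_m}\,\sqrt\lambda\,\|v^0\|\|v\|\le K\sqrt\delta\,\|\bv\|_\lambda^2 .
\]
Also $2C_{f^0}\ge2/L$ and $2C_f-KL_m\ge(2-K\delta)C_f\ge2/L-K\delta$. Hence
\[
\langle\de\bA,\bv\rangle_\lambda\ge\big(2/L-2K\delta-K\sqrt\delta\big)\|\bv\|^2_\lambda\ge L^{-1}\|\bv\|_\lambda^2 .
\]
Let $M\ge1$ be a Lipschitz constant of $\bA$ for $\|\cdot\|_\lambda$, and let $\rho=1/(LM^2)$. Then
\[
\|\bv-\rho\,\de\bA\|_\lambda^2\le\big(1-2\rho/L+\rho^2M^2\big)\|\bv\|_\lambda^2=\big(1-(LM)^{-2}\big)\|\bv\|_\lambda^2 .
\]
So $\bu\mapsto\bu-\rho\bA(\bu)$ is a contraction of $\mathcal H$. Its unique fixed point is the unique zero of $\bA$.
\end{proof}

Together with Lemmas~\ref{lem:foc} and \ref{lem:fbsde}, this gives Theorem~\ref{main1}. We now supply the postponed estimate.

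\begin{proof}[Proof of Lemma~\ref{lem:key}]
The process $\de X$ solves \eqref{lin} with $h=B_2v+B_0(m')-B_0(m)$. By \eqref{wass}, \eqref{linest} and Gronwall's inequality, $\|\ws(m,m')\|\le\|\de X\|\le C\|v\|$. Separate the contribution of $B_2v$ from that of $B_0(m')-B_0(m)$, and do the same for $\de X^0$. Then \eqref{linest} gives
\begin{equation}\label{split}
\begin{aligned}
\de\theta&=\Lambda v+R, & \|R\|&\le CL_m\|v\|,\\
\de\theta^0&=\Lambda_0v^0+R^0,\qquad & \|R^0\|&\le Cl_m\|v\| .
\end{aligned}
\end{equation}
These bounds and (H2) show that $\bA$ is Lipschitz.

For the major agent, let $G^0=Df^0(\theta^0+\Lambda_0v^0,m)-Df^0(\theta^0,m)$. Adding the inequality in (H3) to the one with the two points exchanged gives $\langle G^0,\Lambda_0v^0\rangle\ge2C_{f^0}\|v^0\|^2$. By (H2) and \eqref{split},
\[
\|\de A^0-\Lambda_0^*G^0\|\le C\|R^0\|+Cl_m\|\ws(m,m')\|\le Cl_m\|v\| .
\]
This proves \eqref{mon0}.

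For the minor agent, let $G=Df(\theta',m',X^0)-Df(\theta,m,X^0)$. By (H2),
\[
\|G\|\le C\|v\|,\qquad\|\de A-\Lambda^*G\|\le Cl_{x^0}\|\de X^0\| .
\]
By (H3), $f^1$ contributes at least $2C_f\|v\|^2$ to $\langle G,\de\theta\rangle$. The contribution of $f^2$, which includes $g$, is nonnegative. To see this, condition on $\f^0_t$ and apply (H4) with $x^0=X^0_t$ and $\gamma=\lr\big((X_t,X'_t)|\f^0_t\big)$. Since $\Lambda v=\de\theta-R$, we obtain
\[
\langle\de A,v\rangle\ge2C_f\|v\|^2-\|G\|\|R\|-Cl_{x^0}\|\de X^0\|\|v\| .
\]
By \eqref{split}, $\|G\|\|R\|\le CL_m\|v\|^2$ and $\|\de X^0\|\le C\|v^0\|+Cl_m\|v\|$. This proves \eqref{mon1}.
\end{proof}

The same two inequalities bound the solution. This is needed only for the last sentence of Theorem~\ref{main2}.

\begin{proposition}\label{prop:bound}
Under the hypotheses of Theorem~\ref{thm:zero}, the zero $(\hat u^0,\hat u)$ of $\bA$ satisfies
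\[
\|\hat u^0\|^2+\|\hat u\|^2\le C\big(1+\e|\xi^0|^2+\e|\xi|^2\big).
\]
\end{proposition}

\begin{proof}
Take $\bu=0$ and $\bu'=(\hat u^0,\hat u)$ in Lemma~\ref{lem:key}. The coefficients of $\|v^0\|^2$ and $\|v\|^2$ there are at least $1/L$, so
\[
\|\hat u^0\|\le L\|A^0(0)\|+KLl_m\|\hat u\|,\qquad\|\hat u\|\le L\|A(0)\|+KLl_{x^0}\|\hat u^0\| .
\]
Substitute each inequality into the other and use $K^2L^2l_ml_{x^0}\le1/9$. It remains to note that $\|A^0(0)\|^2+\|A(0)\|^2\le C(1+\e|\xi^0|^2+\e|\xi|^2)$, by the linear growth in (H1) and (H2).
\end{proof}

\section{Solvability of Problem~\ref{finite}}\label{sec4}

We work under the hypotheses of Theorem~\ref{main2}, and $C$ may now depend on the quantities listed there. The plan is to show that the first-order conditions hold in the finite game up to an error of order $N^{-1/2}$. Strong convexity then bounds the gain from a deviation by the square of that error.

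Let $\bar X^0$ and $m$ be the major state and the flow of the given solution. For $i\ge1$, let $\bar X^i$ solve the $i$-th equation of \eqref{game} with control $\bar u^i$ and with $m$ in place of $m^N$. Each $\bar X^i$ is the same functional of $(\xi^0,W^0,\xi^i,W^i)$. Consequently, given $\f^1_T$, the variables $\bar X^2_t,\dots,\bar X^N_t$ are independent with law $m_t$.

From now on, $X^0,\dots,X^N$ and $m^N$ refer to the finite game \eqref{game} under the controls \eqref{copies}. Put
\[
\theta^i=(X^i,\bar u^i),\qquad F^0=Df^0(\theta^0,m^N),\qquad F=Df(\theta^1,m^N,X^0).
\]

\begin{lemma}\label{lem:chaos}
Under the hypotheses of Theorem~\ref{main2},
\[
\max_{0\le i\le N}\|X^i-\bar X^i\|+\|\Lambda_0^*F^0\|+\|\Lambda^*F\|\le CN^{-1/2}.
\]
Moreover, the processes $X^i$, $|m^N|_2$ and $F$ have norm at most $C$.
\end{lemma}

\begin{proof}
Let $\psi$ be one of $B^0_0,B_0,Df^0,Df$ at a fixed time $t$, and let $z$ stand for its arguments other than the measure. Then $\psi(z,\nu)=\int\psi(z,\delta_y)\,\nu(dy)$, with an integrand that is $C$-Lipschitz in $y$. For the gradients, this follows by differentiating (H5) under the integral and using (H2).

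For an $\f^1_T$-measurable $\zeta$, set $\eta^j=\psi(\zeta,\delta_{\bar X^j_t})-\psi(\zeta,m_t)$. The Lipschitz bound gives $\e|\eta^j|^2\le C\,\e|\bar X^1_t|^2\le C$. Given $\f^1_T$, the variable $\eta^1$ is known, while $\eta^2,\dots,\eta^N$ are independent and centered. The $\eta^j$ are therefore orthogonal, and $\e|\frac1N\sum_j\eta^j|^2\le C/N$. Replacing each $\bar X^j_t$ by $X^j_t$, we get
\begin{equation}\label{lln}
\e|\psi(\zeta,m^N_t)-\psi(\zeta,m_t)|^2\le\frac CN+Ce_t,\qquad e_t:=\max_{0\le i\le N}\e|X^i_t-\bar X^i_t|^2 .
\end{equation}

The difference $X^i-\bar X^i$ solves an equation of type \eqref{lin} with $h=B_0(m^N)-B_0(m)$, or its analogue for $i=0$. By \eqref{linest} and \eqref{lln}, $e_t\le C/N+C\int_0^te_s\,ds$, so $e_t\le C/N$.

Now (H2) and \eqref{lln} show that $F^0$ and $F$ lie within $CN^{-1/2}$ of $Df^0(\bar X^0,\bar u^0,m)$ and $Df(\bar X^1,\bar u^1,m,\bar X^0)$, respectively. By Lemma~\ref{lem:foc}, these two processes lie in the kernels of $\Lambda_0^*$ and $\Lambda^*$. The last assertion follows from $\|\bar X^i\|\le C$ and the linear growth of $Df$.
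\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
\textbf{Case 1 (the major agent deviates).}
Add $v\in\lr^2_{\f^0}$ to $\bar u^0$. The minor states do not change, so $\theta^0$ becomes $\theta^0+\Lambda_0v$. By (H3) and Lemma~\ref{lem:chaos}, the new cost minus the old one is at least
\[
L^{-1}\|v\|^2+\langle F^0,\Lambda_0v\rangle\ge L^{-1}\|v\|^2-CN^{-1/2}\|v\|\ge-\frac{LC^2}{4N}.
\]

\textbf{Case 2 (a minor agent deviates).}
By symmetry we may take agent $1$. Add $v\in\lr^2_\f$ to $\bar u^1$, mark the new processes with a tilde, and write $\Lambda v=(Y,v)$. Put
\[
r^1=\tilde X^1-X^1-Y,\qquad r^j=\tilde X^j-X^j\quad(j\ne1),\qquad w=\frac1N\sum_{j=1}^N|\tilde X^j-X^j| .
\]
By (H5), each of $r^0,\dots,r^N$ solves an equation of type \eqref{lin} with $|h|\le Cw$. Since $w\le\frac1N|Y|+\frac1N\sum_{j=1}^N|r^j|$, estimate \eqref{linest} gives $\e w_t^2\le CN^{-2}\|v\|^2+C\int_0^t\e w_s^2\,ds$. By Gronwall's inequality and \eqref{linest} again,
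\begin{equation}\label{influence}
\|w\|+\max_{0\le j\le N}\|r^j\|\le C\|v\|/N .
\end{equation}

By (H5) and (H6),
\[
\big|f(\tilde\theta^1,\tilde m^N,\tilde X^0)-f(\tilde\theta^1,m^N,X^0)\big|\le Lw+L'\big(1+|\tilde\theta^1|+|m^N|_2+|X^0|+|\tilde X^0|\big)|r^0| .
\]
By \eqref{influence} and Lemma~\ref{lem:chaos}, the integral of the right side against $\mu\otimes\mathbb P$ is at most $C(1+\|v\|)\|v\|/N$. Next, $\tilde\theta^1-\theta^1=\Lambda v+(r^1,0)$, so (H3) gives
\[
\e\int\big(f(\tilde\theta^1,m^N,X^0)-f(\theta^1,m^N,X^0)\big)d\mu\ge L^{-1}\|v\|^2+\langle F,\Lambda v\rangle-\|F\|\|r^1\| .
\]
Combining these bounds with Lemma~\ref{lem:chaos} and \eqref{influence}, we find
\[
J_1(\bar u^1+v|\bar u^{-1})-J_1(\bar u^1|\bar u^{-1})\ge\Big(\frac1L-\frac CN\Big)\|v\|^2-\frac C{\sqrt N}\|v\| .
\]
For $N\ge2LC$ the right side is at least $-LC^2/(2N)$. The last sentence of the theorem follows from Proposition~\ref{prop:bound}.
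\end{proof}

We end with examples showing the limits of Theorem~\ref{main2}. In each of them $\xi^i=0$, $f^0=|u^0|^2$, $f=|u|^2$, and all coefficients not mentioned vanish. Assumptions (H1)--(H5) hold with $L=2$ and $L_m=l_{x^0}=0$, and the solution of Problem~\ref{limit} is $(0,0)$.

\begin{remark}\label{rem:needed}
Neither (H6) nor the restriction to large $N$ can simply be omitted. Take $b=u$, $b^0=\int y\,m(dy)$ and $g=\chi(x^0)$. If agent $1$ switches to a constant control $c$, its cost is $c^2T+\chi\big(cT^2/(2N)\big)$. For $\chi=\mathbf 1_{\{0\}}$, the gain tends to $1$ as $c\downarrow0$, whatever $N$ is. For $\chi(z)=-z^2$, (H6) holds, but the gain is unbounded when $4N^2<T^3$.
\end{remark}

\begin{remark}
The order $1/N$ cannot be improved under these assumptions. Take $T=1$, $\sigma=1$, $b^0=u^0+\int y\,m(dy)$ and $g^0=(x^0)_+^2$. With the constant control $c/\sqrt N$, the major agent pays $N^{-1}\big(c^2+\e(c+\zeta)_+^2\big)$, where $\zeta$ is a centered Gaussian variable of variance $1/3$. The expression in parentheses does not depend on $N$ and has positive derivative at $c=0$. A small fixed $c<0$ therefore gains a fixed positive multiple of $1/N$.
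\end{remark}

\end{document}
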